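# Busemann resolvents and the rigidity of horospherical convexity on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods based on Busemann subgradients attain Euclidean rates on Hadamard manifolds, whatever the curvature. We determine which objectives admit the proximal step of this theory, the Busemann resolvent. They are exactly the locally uniform limits of differentiable horospherically convex functions, and our main theorem shows that they are rigid. Suppose that such a function is $L$-Lipschitz on a sublevel set of diameter $R\ge1$. On $n\times n$ positive definite matrices, it agrees there, up to $O(n^4L\sqrt R)$, with a function of the eigenvalues of $C^{-1}X$ for a single matrix $C$. The order $\sqrt R$ is optimal. In curvature at most $-1$, it is radial up to $5L\sqrt R$. It follows that nonsmooth horospherically convex functions cannot in general be smoothed within their class, even coarsely. We also prove that Minty's theorem for Busemann monotone vector fields holds only on flat manifolds.

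**Keywords:** Hadamard manifolds, Busemann subdifferential, Busemann monotonicity, resolvent, spectral functions, rigidity

## 1 Introduction

Consider the problem
$$\min_{p\in\mathbb M}f(p),\tag{1}$$
where $\mathbb M$ is a Hadamard manifold and $f:\mathbb M\to\mathbb R$ is geodesically convex. The principal examples are hyperbolic spaces and the manifold $\mathbb P_n$ of positive definite matrices. On regions that are large compared with the curvature scale, problem (1) is provably harder than its Euclidean counterpart [3].

A recent line of work avoids this loss by requiring $f$ to be supported from below by Busemann functions. The idea was introduced for sublevel sets in [13]. For functions it appears in [8] as Busemann subdifferentiability and in [4] as horospherical convexity. It yields subgradient, accelerated and higher-order methods with rates independent of curvature [4, 8, 9].

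Díaz Millán, Ferreira, Louzeiro and Ugon [5] combined it with the Riemannian proximal point algorithm [7] and the relative error criterion of Solodov and Svaiter [16]. Given $p\in\mathbb M$, $\mu>0$ and $\sigma\in[0,1)$, their method needs a point $q$ and a Busemann subgradient $v$ with
$$v\in\partial^bf(q),\qquad \|v-\mu\log_qp\|\le\sigma\max\{\mu\, d(q,p),\|v\|\}.\tag{2}$$
They prove convergence when these pairs are available, and they ask for a theory of Busemann monotone vector fields and their resolvents.

This paper asks for which objectives (2) can be solved at all accuracies. We call them *B-regular*. They include all differentiable horospherically convex functions. We show that at large scales, where independence of curvature matters, they are nearly invariant under the rotations about a point. On $\mathbb P_n$, such a function is then essentially a Euclidean convex function of $n$ variables.

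Section 2 collects the geometric facts that we use. Section 3 studies the existence of the Busemann resolvent. Section 4 proves the rigidity theorem, and Section 5 gives its sharpness and two consequences. Section 6 concludes.

### 1.1 Contributions and relation to the literature

The results are the following.

- **Rigidity (Theorem 8).** Let $f$ be B-regular and $L$-Lipschitz on $K=\{f\le\tau\}$, where $\tau>\inf f$, $\operatorname{diam}K\le R$ and $R\ge1$. On $\mathbb P_n$ there are a matrix $C$ and a symmetric convex function $\phi$ with
$$\big|f(X)-\phi\big(\log\operatorname{eig}(C^{-1}X)\big)\big|\le40\,n^4L\sqrt R\qquad\forall X\in K.$$
The trivial bound is $LR$, and the order $\sqrt R$ is optimal. In curvature at most $-1$, $f$ is within $5L\sqrt R$ of a radial function.

- **Consequences (Corollaries 16 and 17).** The enclosing ball objective of two distant matrices has no differentiable horospherically convex approximation of small relative error. Large smooth horospherically convex bodies of determinant-one matrices have inradius comparable to their diameter.

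- **Busemann monotonicity (Theorem 5).** Every maximal Busemann monotone field has an everywhere defined resolvent if and only if $\mathbb M$ is flat. Moreover, for each $\sigma<1$ there is a Busemann subdifferentiable function on $\mathbb P_2$ and a point at which (2) has no solution for any $\mu$ (Example 3).

The closest earlier rigidity statement concerns one set in rank one: horospherically convex bodies in hyperbolic space are within bounded distance of balls [1]. Lemma 11 is a functional version of this fact, and related geometry underlies the hyperbolic localization results of [4, 9]. That fact does not make different sublevel sets nearly concentric, and without smoothness it has no analogue in higher rank. The higher-rank rigidity theorem of [12] concerns convex sets invariant under a group, whereas no symmetry is assumed here.

The question whether local subgradients are global supports is familiar from optimal transport, and the second-order test in Theorem 5 follows an idea of Loeper [14]. A maximum of two Busemann functions on the hyperbolic plane is used in [4, Appendix B.9] to show that horospherical convexity is not local. Preservation of horospherical convexity by the Moreau envelope is stated in [4, Section 1.1]. Proposition 4 shows that it holds precisely for B-regular functions, so it needs this hypothesis on every nonflat manifold. Finally, the function $\Theta$ of Section 4 is, up to sign, Hirai's conjugate [11], and Lemma 9 uses the concave Busemann minorants of [6].

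## 2 Basic results about Hadamard manifolds and Busemann functions

This section fixes notation; general references are [2, 10]. All manifolds are finite dimensional. The convex subdifferential $\partial f(q)$ consists of the $v\in T_q\mathbb M$ with $f(p)\ge f(q)+\langle v,\log_qp\rangle$ for all $p$. We write $\operatorname{osc}=\sup-\inf$.

For $v\in T_q\mathbb M$, set
$$b_{q,v}(p):=\|v\|\lim_{t\to\infty}\big(d(p,\exp_q(-tv))-t\|v\|\big).$$
In the notation of [5], this is $\|v\|B_{q,-v}$. A *scaled Busemann function* of *speed* $\|v\|$ is a function $b_{q,v}+\text{const}$.

**Lemma 1.** The following statements hold.

(i) The function $b=b_{q,v}$ is convex, $C^2$ and $\|v\|$-Lipschitz, with $b(q)=0$ and $\operatorname{grad}b(q)=v$. In particular, $b(p)\ge\langle v,\log_qp\rangle$. For every $p$, we have $b-b(p)=b_{p,\operatorname{grad}b(p)}$.

(ii) Both $b_{q,v}(p)$ and $\operatorname{grad}b_{q,v}(p)$ are continuous in $(q,v,p)$.

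(iii) The form $H_v:=\operatorname{Hess}b_{q,v}(q)$ is continuous and positively homogeneous in $v\in T\mathbb M$, and $H_v(v,\cdot)=0$. If every $H_v$ vanishes, then $\mathbb M$ is flat.

*Proof.* Items (i) and (ii) are standard [2, 10]. For a unit vector $v$, [10, Proposition 3.1] gives $H_v(w,\cdot)=-\langle Y'(0),\cdot\rangle$, where $Y$ is the Jacobi field along $\exp_q(-tv)$ that is bounded for $t\ge0$ and has $Y(0)=w$. Let $Y_T$ be the Jacobi field with $Y_T(0)=w$ and $Y_T(T)=0$. Norms of Jacobi fields are convex, so $\|Y'(0)-Y_T'(0)\|\le\|w\|/T$. This gives continuity. If every $H_v$ vanishes, the fields $Y$ are parallel, and the Jacobi equation shows that the curvature is zero. The other assertions are immediate. ∎

The rigidity theorem concerns the following two settings.

**Example 1 (Negative curvature).** Suppose that $\dim\mathbb M\ge2$ and the sectional curvature is at most $-1$. For $\xi$ in the sphere at infinity, let $B_\xi$ be the Busemann function of speed one that decreases toward $\xi$ and vanishes at a fixed base point. If $\angle_c(x,y)\ge\pi/2$, comparison gives $\cosh d(x,y)\ge\cosh d(c,x)\cosh d(c,y)$. Sending $y$ to infinity yields
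$$B_\xi(x)-B_\xi(c)\ge d(c,x)-\log2\qquad\text{if }\angle_c(x,\xi)\ge\pi/2.\tag{3}$$
Using $B_\xi(z)+d(z,x)\ge B_\xi(x)$ and sending $x$ to $\eta$, we obtain, for every $z$,
$$B_\xi(z)+B_\eta(z)\ge B_\xi(c)+B_\eta(c)-\log2\qquad\text{if }\angle_c(\xi,\eta)\ge\pi/2.\tag{4}$$
A function is *radial* if it equals $\phi(d(c,\cdot))$ for a point $c$ and a convex nondecreasing $\phi$.

**Example 2 (Positive definite matrices).** Let $n\ge2$ and $\mathbb F\in\{\mathbb R,\mathbb C\}$. Give the positive definite matrices $\mathbb P_n$ over $\mathbb F$ the metric $\operatorname{tr}(X^{-1}UX^{-1}V)$. The curvature lies in $[-1,0]$, so Busemann functions of speed one have Hessian at most one. There is an isometric splitting $\mathbb P_n=\mathbb S_n\times\mathbb R$, where $\mathbb S_n$ consists of the matrices of determinant one. In this splitting, the scaled Busemann functions are $b(x)+\zeta t$, with $b$ a scaled Busemann function of $\mathbb S_n$ and $\zeta\in\mathbb R$.

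The inner product $\langle u,w\rangle_X=u^*Xw$ extends to $\Lambda^k\mathbb F^n$, with $|u_1\wedge\dots\wedge u_k|_X^2=\det(u_i^*Xu_j)$. A *frame* is a tuple $\alpha=(\alpha_1,\dots,\alpha_n)$, where $\alpha_k$ is a nonzero simple $k$-vector and the spans $E_k$ of the $\alpha_k$ form a complete flag. Up to constants, the scaled Busemann functions are exactly
$$b_{a,\alpha}(X)=\sum_{k=1}^na_k\log|\alpha_k|_X^2,\qquad a_1,\dots,a_{n-1}\ge0,\quad a_n\in\mathbb R;\tag{5}$$
see [2, II.10.69] and [11]. The gradient at $X$ is $X\sum_ka_kP_k$, where $P_k$ is the $X$-orthogonal projection onto $E_k$. The speed is the Euclidean norm of $(a_i+\dots+a_n)_{i=1}^n$. Thus speed at most one implies $\sum_{k<n}a_k\le2$ and $|a_n|\le1$.

A function is *spectral with center $C$* if it has the form $X\mapsto\phi(x)$, where $x$ is the vector of logarithms of the eigenvalues of $C^{-1}X$, and $\phi$ is convex and invariant under permutations. Recall that $d(C,X)=\|x\|_2$.

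## 3 The Busemann resolvent on Hadamard manifolds

We first identify the functions for which (2) is always solvable. We then show that on every nonflat manifold they form a proper subclass of the Busemann subdifferentiable functions.

**Definition 2.** Let $f:\mathbb M\to\mathbb R$ be convex. As in [4, 5, 8], put
$$\partial^bf(q):=\{v\in T_q\mathbb M:\ f\ge f(q)+b_{q,v}\}\subseteq\partial f(q).$$
The function $f$ is *B-subdifferentiable*, or horospherically convex, if $\partial^bf(q)\neq\varnothing$ for all $q$. It is *B-regular* if $\partial^bf=\partial f$.

A differentiable B-subdifferentiable function is B-regular. Adding two subgradient inequalities shows that $\partial^bf$ always has the following property.

**Definition 3.** A set-valued vector field $A$ is *Busemann monotone* if
$$b_{p,u}(q)+b_{q,v}(p)\le0\qquad\forall\,p,q\in\mathbb M,\ u\in A(p),\ v\in A(q).$$
It is *maximal* if it has no proper Busemann monotone extension. Its *resolvent* with parameter $\mu>0$ is defined at $p$ if $\mu\log_qp\in A(q)$ for some $q$.

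**Proposition 4.** For a convex function $f:\mathbb M\to\mathbb R$, the following are equivalent.

(i) $f$ is B-regular.

(ii) The resolvent of $\partial^bf$ is everywhere defined for every $\mu>0$.

(iii) Condition (2) is solvable for all $p\in\mathbb M$, $\mu>0$ and $\sigma\in(0,1)$.

(iv) Every Moreau envelope $f_\mu(x)=\min_y\{f(y)+\frac\mu2d^2(x,y)\}$ is B-subdifferentiable.

(v) $f$ is a locally uniform limit of differentiable B-subdifferentiable functions.

*Proof.* Let $J_\mu p$ be the minimizer that defines $f_\mu(p)$. It is the unique $q$ with $\mu\log_qp\in\partial f(q)$. Every $v\in\partial f(q)$ arises in this way from $p=\exp_q(v/\mu)$. Hence (i) and (ii) are equivalent, and they imply (iii).

Assume (iii). For a solution of (2), put $\varepsilon=v-\mu\log_qp$. Since $\varepsilon$ is a subgradient at $q$ of the $\mu$-strongly convex function $f+\frac\mu2d^2(p,\cdot)$,
$$\mu\, d(q,J_\mu p)\le\|\varepsilon\|\le\frac{\sigma}{1-\sigma}\,\mu\, d(q,p).$$
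As $\sigma\to0$, we get $q\to J_\mu p$ and $\varepsilon\to0$. Lemma 1(ii) then gives (ii).

Assume (i), and let $q=J_\mu p$ and $v=\mu\log_qp$. For all $x,y$,
$$f(y)+\tfrac\mu2d^2(x,y)\ge f(q)+b_{q,v}(x)-\|v\|d(x,y)+\tfrac\mu2d^2(x,y).$$
Thus $f_\mu\ge f(q)+b_{q,v}-\|v\|^2/(2\mu)$. Equality holds at $p$, because $b_{q,v}(p)=\|v\|^2/\mu$. This proves (iv).

The function $f_\mu$ is convex and is touched from above at each point by a smooth function, so it is differentiable. It converges locally uniformly to $f$ as $\mu\to\infty$. Hence (iv) implies (v).

Finally, let $f_j\to f$ be as in (v). The proximal points $q_j$ of $f_j$ at $p$ converge to $J_\mu p$, and $\mu\log_{q_j}p\in\partial^bf_j(q_j)$. Passing to the limit gives (ii). ∎

**Theorem 5.** For a Hadamard manifold $\mathbb M$, the following are equivalent.

(a) $\mathbb M$ is flat.

(b) Every maximal Busemann monotone field has everywhere defined resolvents.

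(c) Every B-subdifferentiable function is B-regular.

*Proof.* In the flat case $b_{q,v}(p)=\langle v,p-q\rangle$. Then (c) is immediate and (b) is Minty's theorem [15].

Suppose that $\mathbb M$ is not flat. By Lemma 1(iii), there is a plane $\Pi\subseteq T_q\mathbb M$ such that
$$\kappa:=\max\{H_u(u^\perp,u^\perp):\ u\in\Pi,\ \|u\|=1\}>0,$$
where $\perp$ denotes rotation by $\pi/2$ in $\Pi$. Let $v_0$ attain the maximum. Choose an orthonormal basis $w,z$ of $\Pi$ with $v_0=\frac12w+y_0z$, where $y_0=\sqrt3/2$. For $u=\frac12w+yz$, Lemma 1(iii) gives
$$H_u(w,w)\le\kappa\, G(y),\qquad G(y):=\frac{y^2}{\sqrt{1/4+y^2}},$$
with equality at $y_0$. Since $G''(y_0)=-1/16$, the vectors $v_\pm=v_0\pm\epsilon z$ satisfy, for small $\epsilon>0$,
$$\rho:=H_{v_0}(w,w)-\tfrac12\big(H_{v_+}+H_{v_-}\big)(w,w)>0.$$

Put $f=\max\{b_{q,v_+},b_{q,v_-}\}$ and $h=\frac12(b_{q,v_+}+b_{q,v_-})$. Then $f$ is B-subdifferentiable. Near $q$, the set $\Sigma=\{b_{q,v_+}=b_{q,v_-}\}$ is a hypersurface to which $w$ is tangent. For $p\in\Sigma$ we have $u_p:=\operatorname{grad}h(p)\in\partial f(p)$, and $u_q=v_0$. Write
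$$b_{q,v_0}(p)+b_{p,u_p}(q)=\big[b_{q,v_0}(p)-h(p)+h(q)\big]+\big[b_{p,u_p}(q)-h(q)+h(p)\big].$$
Let $p\to q$ in $\Sigma$ along the direction $w$. Expand the first bracket at $q$ and the second at $p$. The first-order terms vanish, and the Hessians are jointly continuous by Lemma 1. Each bracket therefore equals $(\rho/2+o(1))d^2(p,q)$. Hence $\partial f$ is not Busemann monotone, and (c) fails.

By Zorn's lemma, $\partial^bf$ has a maximal Busemann monotone extension $A$. We claim that $A\subseteq\partial f$. Take $u\in A(x)$, a geodesic $\gamma$ with $\gamma(0)=x$, and $v_t\in\partial^bf(\gamma(t))$ for $0<t<1$. Definition 3 and Lemma 1(i) give
$$\langle u,\gamma'(0)\rangle\le\langle v_t,\gamma'(t)\rangle\le\frac{f(\gamma(1))-f(\gamma(t))}{1-t}.$$
Letting $t\to0$ proves the claim. Since $\partial f$ is not Busemann monotone, there are $x$ and $v\in\partial f(x)\setminus A(x)$. By uniqueness of proximal points, the resolvent of $A$ is undefined at $\exp_x(v/\mu)$. Thus (b) fails for every $\mu$. ∎

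The next example shows that a large error tolerance does not remove the obstruction.

**Example 3.** Fix $\sigma<1$ and $m>1/(2\sqrt{1-\sigma^2})$. On real $\mathbb P_2$, let $f=\max\{f_1,f_2\}$, where
$$f_1=\log X_{11}+(m-\tfrac12)\log\det X,\qquad f_2=\log X_{22}-(m+\tfrac12)\log\det X.$$
Both are scaled Busemann functions of speed at least $\sqrt2\,m$. Their average $h$ is nonnegative and $2^{-1/2}$-Lipschitz. The function $f$ vanishes on the complete geodesic of diagonal matrices with $f_1=0$.

Let $0\ne v\in\partial^bf(q)$. Then $b_{q,v}$ is bounded above, hence constant, on this geodesic. By (5), it is a positive multiple of some $f_i$ plus a constant. This $f_i$ is active at $q$, because the gradients of $f_1$ and $f_2$ have components of opposite sign along $\operatorname{grad}\log\det$.

Take $p=\left(\begin{smallmatrix}\sqrt2&1\\1&\sqrt2\end{smallmatrix}\right)$, so that $f_1(p)=f_2(p)>0$. Then
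$$\langle\operatorname{grad}f_i(q),\log_qp\rangle\le f_i(p)-f_i(q)\le h(p)-h(q)\le d(p,q)/\sqrt2.$$
Hence $\langle v,\log_qp\rangle\le\|v\|d(p,q)/(2m)$. Since $p$ is not a minimizer, (2) would force $v$ and $\log_qp$ to be nonzero and to make an angle of cosine at least $\sqrt{1-\sigma^2}$. So (2) has no solution at $p$ for any $\mu>0$.

## 4 Rigidity of B-regular functions

This section proves the main theorem. We isolate the only property used in the proof, so that functions and sets can be treated together.

**Definition 6.** Let $K\subseteq\mathbb M$ be nonempty, compact and convex, and let $f$ be convex and Lipschitz on $K$. The pair $(f,K)$ is *supported* if the following holds. Whenever $t\ge0$, $b$ is a scaled Busemann function and $x$ minimizes $tf+b$ over $K$,
$$tf(y)\ge tf(x)+b_{x,-\operatorname{grad}b(x)}(y)\qquad\forall y\in K.\tag{6}$$

**Lemma 7.** If $f$ is B-regular, $\tau>\inf f$ and $K=\{f\le\tau\}$ is bounded, then $(f,K)$ is supported.

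*Proof.* Let $t,b,x$ be as in Definition 6. The set of $(r_1,r_2)\in\mathbb R^2$ such that $tf(y)+b(y)\le r_1$ and $f(y)\le r_2$ for some $y$ is convex. The usual separation argument, with Slater's condition, gives $s\ge0$ such that $x$ minimizes $(t+s)f+b$ on $\mathbb M$ and $s(f(x)-\tau)=0$. Thus $v=-\operatorname{grad}b(x)$ is a subgradient of $(t+s)f$ at $x$. For $y\in K$, B-regularity gives
$$b_{x,v}(y)\le(t+s)(f(y)-f(x))\le t(f(y)-f(x)).\qquad∎$$

**Theorem 8.** Let $(f,K)$ be supported. Suppose that $f$ is $L$-Lipschitz on $K$ and $\operatorname{diam}K\le R$, where $L>0$ and $R\ge1$. Define
$$\tilde f(x):=\min_{y\in K}\{f(y)+L\,d(x,y)\},$$
so that $\tilde f=f$ on $K$.

(i) In the setting of Example 1, there is a radial function $g$ with $|\tilde f-g|\le5L\sqrt R$ on $\mathbb M$.

(ii) If $\mathbb M=\mathbb P_n$, there is a spectral function $g$ with $|\tilde f-g|\le40\,n^4L\sqrt R$ on $\mathbb P_n$.

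For the rest of this section, normalize $L=1$ and $\min_Kf=0$. Then $0\le f\le R$ on $K$. For $t\ge0$, put
$$\Theta_t(b):=\min_K\,(tf+b).$$
We will find a point $c$ such that $\Theta_1(b)-b(c)$ is almost independent of the direction of $b$. The following formula converts this into a statement about $f$.

**Lemma 9.** We have $\tilde f(x)=\max_b\{\Theta_1(b)-b(x)\}$, where $b$ ranges over the scaled Busemann functions of speed at most one.

*Proof.* For $y\in K$, we have $\Theta_1(b)-b(x)\le f(y)+d(x,y)$. This gives one inequality. For the other, note that $\tilde f$ is convex and $1$-Lipschitz. Take $v\in\partial\tilde f(x)$ and $b=b_{x,-v}$. By Lemma 1(i), $\tilde f+b\ge\tilde f(x)$ everywhere. Hence $\Theta_1(b)-b(x)\ge\tilde f(x)$. ∎

The square root comes from the next lemma.

**Lemma 10.** Let $\psi_s$, $0\le s\le1$, be real functions on a set $U$. Suppose that $s\mapsto\psi_s(u)$ is concave and $V$-Lipschitz for every $u$, where $V>0$. Suppose also that, for all $s,s',s''$,
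$$\sup(\psi_{s'}-\psi_s)+\sup(\psi_{s''}-\psi_s)\le\sup(\psi_{s'}+\psi_{s''}-2\psi_s)+8.\tag{7}$$
Then $\operatorname{osc}(\psi_1-\psi_0)\le8\sqrt V$.

*Proof.* Let $m=\lceil\sqrt V/2\rceil$ and $\rho_{i,j}=\sup(\psi_{j/m}-\psi_{i/m})$. Concavity and (7) give $\rho_{i,i+1}+\rho_{i,i-1}\le8$ for $0<i<m$. Therefore
$$\operatorname{osc}(\psi_1-\psi_0)=\rho_{0,m}+\rho_{m,0}\le\rho_{0,1}+\rho_{m,m-1}+8(m-1)\le\frac{2V}m+8(m-1)\le8\sqrt V.\qquad∎$$

### 4.1 Negative curvature

We first attach a center to each value of $t$.

**Lemma 11.** For each $t\ge0$ there are $c\in\mathbb M$ and $\theta\in\mathbb R$ such that
$$0\le\Theta_t(B_\xi)-B_\xi(c)-\theta\le\log2\qquad\text{for all }\xi.$$

*Proof.* The function $y\mapsto\max_\xi\{B_\xi(y)-\Theta_t(B_\xi)\}$ is continuous and coercive. Let $c$ minimize it, with value $-\theta$. This gives the lower bound. Call $\eta$ active if the lower bound is an equality at $\eta$. By Danskin's formula and the minimality of $c$, every direction at $c$ makes an angle of at least $\pi/2$ with some active $\eta$.

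Fix $\xi$ and let $x$ attain $\Theta_t(B_\xi)$. Let $\xi^-$ be the other endpoint of the geodesic through $x$ toward $\xi$. Choose an active $\eta$ with $\angle_c(\xi^-,\eta)\ge\pi/2$. By (6), $tf\ge tf(x)+B_{\xi^-}-B_{\xi^-}(x)$ on $K$. Adding $B_\eta$ and using (4), we get
$$B_\eta(c)+\theta=\Theta_t(B_\eta)\ge tf(x)-B_{\xi^-}(x)+B_{\xi^-}(c)+B_\eta(c)-\log2.$$
The convex function $B_\xi+B_{\xi^-}$ has zero gradient at $x$, so $B_{\xi^-}(c)-B_{\xi^-}(x)\ge B_\xi(x)-B_\xi(c)$. Hence $\theta\ge\Theta_t(B_\xi)-B_\xi(c)-\log2$. ∎

*Proof of Theorem 8(i).* Fix $a\in(0,1]$ and set $\psi_s(\xi)=\Theta_{s/a}(B_\xi)$. This is concave and $(R/a)$-Lipschitz in $s$. Let $c_s,\theta_s$ be given by Lemma 11 for $t=s/a$, with $c:=c_0$ chosen independently of $a$. Then
$$\sup(\psi_{s'}-\psi_s)\le d(c_s,c_{s'})+\theta_{s'}-\theta_s+\log2.$$
Since $\dim\mathbb M\ge2$, some unit vector at $c_s$ has nonpositive inner product with both $\log_{c_s}c_{s'}$ and $\log_{c_s}c_{s''}$. For the corresponding $\xi$, Lemma 11 and (3) give
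$$\psi_{s'}(\xi)-\psi_s(\xi)\ge d(c_s,c_{s'})+\theta_{s'}-\theta_s-2\log2,$$
and likewise for $s''$. As $6\log2<8$, condition (7) holds.

We have $\Theta_1(aB_\xi)=a\psi_1(\xi)$. Lemmas 10 and 11 therefore yield
$$\operatorname{osc}_\xi\big(\Theta_1(aB_\xi)-aB_\xi(c)\big)\le8\sqrt{aR}+a\log2\le9\sqrt R.$$
This also holds for $a=0$. Let $\vartheta(a)$ be the midpoint of the range of the expression in parentheses. Since $\max_\xi(B_\xi(c)-B_\xi(x))=d(c,x)$, Lemma 9 shows that $\tilde f$ is within $5\sqrt R$ of the radial function $\sup_{0\le a\le1}\{\vartheta(a)+a\,d(c,\cdot)\}$. ∎

### 4.2 Positive definite matrices

Write $\Theta_t(a,\alpha)=\Theta_t(b_{a,\alpha})$. For a simple multivector $\beta$, put
$$\nu(\beta):=\min_{X\in K}|\beta|_X.$$
The proof has three steps. We turn (6) into an inequality between frames, use it to split $\Theta_t$ into terms that involve one subspace each, and show that all these terms come from the same inner product.

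**Lemma 12.** Let $X$ attain $\Theta_t(a,\alpha)$, and define the linear forms $\omega_k=\langle\alpha_k,\cdot\rangle_X/|\alpha_k|_X^2$. Then, for every frame $\alpha'$,
$$\Theta_t(a,\alpha')\ge\Theta_t(a,\alpha)+\sum_{k:\,a_k\neq0}a_k\log|\omega_k(\alpha_k')|^2.\tag{8}$$
If $a_k>0$, the $X$-orthogonal complement of $E_k$ is the same for all minimizers $X$.

*Proof.* Let $\beta_k$ be a simple $(n-k)$-vector spanning that complement, with $\beta_n=1$. Define
$$b^-(Y)=\sum_ka_k\log\frac{|\beta_k|_Y^2}{|\alpha_k\wedge\beta_k|_Y^2}.$$
Up to a constant, this function has the form (5) for the flag of complements. Its value and gradient at $X$ are the negatives of those of $b_{a,\alpha}$. Thus (6) reads
$$tf(Y)\ge\Theta_t(a,\alpha)+b^-(Y)\qquad\forall Y\in K.\tag{9}$$
We have $\alpha_k'\wedge\beta_k=\omega_k(\alpha_k')\,\alpha_k\wedge\beta_k$. Fischer's determinant inequality gives
$$|\alpha_k'|_Y|\beta_k|_Y\ge|\omega_k(\alpha_k')|\,|\alpha_k\wedge\beta_k|_Y,\tag{10}$$
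with equality exactly when the spans of $\alpha_k'$ and $\beta_k$ are $Y$-orthogonal. In particular, equality holds for $k=n$, so the sign of $a_n$ is irrelevant. Adding $b_{a,\alpha'}(Y)$ to (9) and using (10) proves (8).

If $Y$ is another minimizer and $\alpha'=\alpha$, the same computation forces equality in (10) whenever $a_k>0$. This proves the last assertion. ∎

We will use the following observation. Let $N$ be absolutely homogeneous and positive on the nonzero vectors of a linear space. Suppose that for each $w\ne0$ there is a linear form $\omega$ with $\omega(w)=1$ and $N\ge N(w)|\omega|$. Applying this at $w=w'+w''$ shows that $N$ is a norm.

In particular, take $t=0$ in (8), and let $a$ be the $k$th coordinate vector. It follows that $\nu$ is a norm on every subspace of $\Lambda^k\mathbb F^n$ that consists of simple vectors.

**Lemma 13.** Let $0\le t\le1$, and let $a$ be as in (5) with $\sum_k|a_k|\le3$. Then
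$$D(\alpha):=\Theta_t(a,\alpha)-\sum_ka_k\log\nu(\alpha_k)^2$$
has oscillation at most $\delta:=14\,n^{9/4}\sqrt R$ over all frames.

*Proof.* The function $D$ depends only on the flag. Any two complete flags are coordinate flags of a common basis. They are therefore joined by at most $n(n-1)/2$ steps, each of which changes a single subspace $E_k$, $k<n$. It suffices to bound the effect of one step by $28\,n^{1/4}\sqrt R$.

If $a_k=0$, the step has no effect. Otherwise, fix $\alpha_j$ for $j\ne k$ and put $\alpha_0=1$. Then $\alpha_k$ ranges over the nonzero elements of the plane
$$U=\{\alpha_{k-1}\wedge u:\ u\in E_{k+1}\}.$$
Let $h(X)$ be $tf(X)+\sum_{j\ne k}a_j\log|\alpha_j|_X^2$ minus its minimum on $K$. It is $4\sqrt n$-Lipschitz on $K$, so $0\le h\le4\sqrt nR$ there. For $w\in U\setminus\{0\}$, define
$$\psi_s(w)=\min_{X\in K}\Big\{\frac s{a_k}h(X)+\log|w|_X^2\Big\}.$$
This is concave and $V$-Lipschitz in $s$, with $V=4\sqrt nR/a_k$. Up to a constant, it equals $\Theta_{st/a_k}(a',\alpha)$ with $\alpha_k=w$, where $a_k'=1$ and $a_j'=sa_j/a_k$ for $j\ne k$. By (8) and the observation above, $N_s=e^{\psi_s/2}$ is a norm on $U$.

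We check (7). Let $w'$ and $w''$ maximize $N_{s'}$ and $N_{s''}$ on the unit ball of $N_s$, with values $m'$ and $m''$. We look for $w$ in this ball with
$$N_{s'}(w)\ge m'/3,\qquad N_{s''}(w)\ge m''/3.$$
If neither $w'$ nor $w''$ works, then $(w'+w'')/2$ does, by the triangle inequality. Hence (7) holds, because $4\log3<8$.

Finally, $D=a_k(\psi_1-\psi_0)+\text{const}$ on $U\setminus\{0\}$. By Lemma 10, its oscillation there is at most
$$8a_k\sqrt V=16\sqrt{a_k}\,n^{1/4}\sqrt R\le28\,n^{1/4}\sqrt R.\qquad∎$$

The next lemma is the step specific to higher rank. A degree argument links the values of $\nu$ on vectors to its values on $k$-vectors.

**Lemma 14.** There is $C\in\mathbb P_n$ such that, for every $k$, the function $\log(\nu(\beta)/|\beta|_C)$ has oscillation at most $2n\delta$ on the nonzero simple $k$-vectors.

*Proof.* Since $\nu$ is a norm on $\mathbb F^n$, John's ellipsoid theorem gives $C\in\mathbb P_n$ with
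$$|u|_C\le\nu(u)\le\sqrt{2n}\,|u|_C.$$
Write $|\cdot|=|\cdot|_C$. This settles $k=1$, and $k=n$ is trivial.

Let $2\le k\le n-1$. Any two $k$-planes are joined by at most $k$ steps, each inside a subspace $W$ of dimension $k+1$. It suffices to bound the oscillation on $\Lambda^kW$ by $2\delta$. All elements of $\Lambda^kW$ are simple, so $\nu$ is a norm there.

For a nonzero vector $u$ in the span of a simple $k$-vector $\beta$, put $N(u,\beta)=\min_{X\in K}|u|_X|\beta|_X$. Apply Lemma 13 with $t=0$, $a_1=a_k=1$ and all other $a_j=0$. It shows that $N(u,\beta)/(|u|\nu(\beta))$ varies by a factor of at most
$$\Gamma:=\sqrt{2n}\,e^{\delta/2}.$$
Let $\omega_1,\omega_k$ be the forms of Lemma 12 for a minimizer $X$ of $N(u,\beta)$. Then (8) gives, for every other such pair $(u',\beta')$,
$$|\omega_1(u')|\,|\omega_k(\beta')|\le\Gamma\,\frac{|u'|\,\nu(\beta')}{|u|\,\nu(\beta)}.\tag{11}$$

*Step 1: choice of $u$.* Fix $\beta\in\Lambda^kW$ with $|\beta|=1$ and span $E$. Let $e\in W$ be a unit vector that is $C$-orthogonal to $E$. For a unit vector $u\in E$, take a minimizer $X$ of $N(u,\beta)$, and let $z(u)\in E$ be such that $e+z(u)$ is $X$-orthogonal to $E$. By Lemma 12, $z(u)$ does not depend on the minimizer. Compactness of $K$ then shows that $z$ is continuous. Clearly $z(-u)=z(u)$.

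There is a $u$ with $z(u)=ru$ for some $r\ge0$. Otherwise $z/|z|$ would be an even map, without fixed points, from a sphere of positive dimension to itself. This is impossible, since an even map has even degree and a map without fixed points has degree $\pm1$.

Fix this $u$ and a corresponding minimizer $X$. Since $e+ru$ is $X$-orthogonal to $u$, we have $\omega_1(u)=1$ and $\omega_1(e)=-r$.

*Step 2: a triangle inequality.* For $\beta'\in\Lambda^kW\setminus\{0\}$, define a linear form $\ell$ on $W$ by $y\wedge\beta'=\ell(y)\,e\wedge\beta$. Its kernel is the span of $\beta'$, and its norm is $|\beta'|$. Since $e+ru$ is $X$-orthogonal to $E$,
$$(e+ru)\wedge\beta'=\omega_k(\beta')\,(e+ru)\wedge\beta=\omega_k(\beta')\,e\wedge\beta.$$
Thus $\omega_k(\beta')=\ell(e)+r\ell(u)$. The vector $u'=\ell(e)u-\ell(u)e$ lies in the span of $\beta'$ and satisfies
$$|u'|\le|\beta'|,\qquad\omega_1(u')=\omega_k(\beta').$$
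Put $G(\beta')=\sqrt{|\beta'|\,\nu(\beta')}$. Substituting $u'$ in (11) gives
$$G(\beta)\,|\omega_k(\beta')|\le\sqrt\Gamma\,G(\beta'),$$
which is trivially true if $u'=0$. The form $\omega_k$ is linear with $\omega_k(\beta)=1$, the function $G$ is absolutely homogeneous, and the unit vector $\beta$ was arbitrary. Hence
$$G(\beta'+\beta'')\le\sqrt\Gamma\,\big(G(\beta')+G(\beta'')\big)\qquad\forall\beta',\beta''\in\Lambda^kW.\tag{12}$$

*Step 3: comparison of the two norms.* Let $\nu_0$ and $m^2\nu_0$ be the minimum and maximum of $\nu$ on the unit sphere of $\Lambda^kW$, attained at $\beta'$ and $\beta''$. Then $G(\beta')=G(\beta''/m)=\sqrt{\nu_0}$. On the other hand,
$$|\beta'+\beta''/m|\ge1-1/m,\qquad\nu(\beta'+\beta''/m)\ge(m-1)\nu_0.$$
So (12) gives $(m-1)^2/m\le4\Gamma$, and therefore $m\le6\Gamma$. The oscillation on $\Lambda^kW$ is
$$2\log m\le\delta+\log(72n)\le2\delta.\qquad∎$$

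*Proof of Theorem 8(ii).* Let $a$ correspond to speed at most one, so that $\sum_{k<n}a_k\le2$ and $|a_n|\le1$. By Lemmas 13 and 14,
$$\operatorname{osc}_\alpha\big(\Theta_1(a,\alpha)-b_{a,\alpha}(C)\big)\le\delta+4n\delta\sum_{k<n}a_k\le9n\delta.$$
Let $\vartheta(a)$ be the midpoint of the range of the expression in parentheses. By Lemma 9, $\tilde f$ is within $\frac92n\delta\le40\,n^4\sqrt R$ of
$$g(X)=\sup_a\Big\{\vartheta(a)+\max_\alpha\big(b_{a,\alpha}(C)-b_{a,\alpha}(X)\big)\Big\}.$$
Let $x_1\le\dots\le x_n$ be the logarithms of the eigenvalues of $C^{-1}X$. The minimum of $\log(|\alpha_k|_X^2/|\alpha_k|_C^2)$ is $x_1+\dots+x_k$, and a flag of eigenvectors attains all these minima at once. Therefore
$$g(X)=\sup_a\Big\{\vartheta(a)-\sum_ka_k(x_1+\dots+x_k)\Big\}.$$
The sum of the $k$ smallest coordinates is a symmetric concave function, and it is linear for $k=n$. Hence $g$ is spectral with center $C$. ∎

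## 5 Sharpness and consequences

In this section we use the splitting $\mathbb P_n=\mathbb S_n\times\mathbb R$ and a unit speed geodesic $\gamma$ of $\mathbb S_n$. We begin by showing that the dependence on $R$ in Theorem 8(ii) is optimal.

**Proposition 15.** For $R\ge1$, the function
$$f(x,t)=\sqrt{1+d^2\big(x,\gamma(t/\sqrt R)\big)}+\frac{t^2}{2R}$$
is smooth and B-regular. The set $K=\{f\le2R\}$ has diameter at most $9R$, and $f$ is $4$-Lipschitz on $K$. Every spectral function $g$ satisfies $\sup_K|f-g|\ge\sqrt R/5$.

*Proof.* Write $c(t)=\gamma(t/\sqrt R)$ and fix $(x_0,t_0)$. Let $B$ be the Busemann function of speed one of a ray from $x_0$ through $c(t_0)$. Then $d(x,c(t))\ge B(x)-B(c(t))$, with equality at $(x_0,t_0)$. By convexity of $r\mapsto\sqrt{1+r^2}$, there is $s\in[0,1)$ such that
$$f(x,t)\ge\text{const}+sB(x)+\Big[\frac{t^2}{2R}-sB(c(t))\Big],$$
again with equality at $(x_0,t_0)$. The bracket is convex in $t$, because $\operatorname{Hess}B\le1$. Replacing it by its tangent at $t_0$ gives a scaled Busemann function that supports $f$. Thus $f$ is B-subdifferentiable and, being smooth, B-regular. The bounds on the diameter and the Lipschitz constant follow from $|t|\le2R$ and $d(x,c(t))\le2R$ on $K$.

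Let $o\in\mathbb S_n$ be the first component of the center of $g$. For $t=R$ or $t=-R$, the point $x=c(t)$ satisfies $d(o,x)\ge\sqrt R$. The function $g(\cdot,t)$ is invariant under a conjugate of $SO(n)$ or $SU(n)$ whose only fixed point in $\mathbb S_n$ is $o$. The orbit of $x$ therefore has circumcenter $o$ and circumradius at least $\sqrt R$. Being connected, it contains a point $x'$ with $d(x,x')=\sqrt R$.

The points $(x,t)$ and $(x',t)$ lie in $K$ and have the same value of $g$. Their values of $f$ differ by $\sqrt{1+R}-1\ge2\sqrt R/5$. ∎

Proposition 4 and Theorem 5 rule out arbitrarily accurate smoothing in general. The rigidity theorem rules out coarse smoothing as well, already for the minimal enclosing ball problem with two points.

**Corollary 16.** Let $A_\pm=(\gamma(\pm R),\pm R)$, let $O=(\gamma(0),0)$ be their midpoint, and consider the B-subdifferentiable function
$$f=\max\{d(\cdot,A_+),d(\cdot,A_-)\}.$$
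There is an absolute constant $c_0$ such that, if $R\ge c_0n^8$, every B-regular function $h$ satisfies $|h-f|>R/10$ somewhere in the ball of radius $6R$ about $O$.

*Proof.* Suppose that $|h-f|\le R/10$ on this ball. We have $d(\cdot,O)\le f\le d(\cdot,O)+\sqrt2R$. By convexity, $K=\{h\le3R\}$ lies in the ball of radius $4R$ about $O$. The oscillation of $h$ on the larger ball is at most $8R$, so $h$ is $4$-Lipschitz on $K$.

Lemma 7 and Theorem 8 give a spectral function $g$ with $|\tilde h-g|\le\Delta:=160\,n^4\sqrt{8R}$. Since $f$ is $1$-Lipschitz, we also have $\tilde h\ge f-R/10$ everywhere.

Let $o$ be the first component of the center of $g$. By symmetry, we may assume that $d(o,\gamma(-R))\ge R$. Then $f(o,R)\ge\sqrt5R$, whereas $f(\gamma(-R),R)=2R$ and $(\gamma(-R),R)\in K$. A symmetric convex function does not increase when its coordinates are replaced by their mean, so $o$ minimizes $g(\cdot,R)$. Consequently
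$$(\sqrt5-0.1)R\le\tilde h(o,R)\le\tilde h(\gamma(-R),R)+2\Delta\le2.1R+2\Delta.$$
Since $\sqrt5>2.2$, this fails for $R\ge c_0n^8$ with $c_0$ large enough. ∎

Applied to sets, the theorem gives a higher-rank counterpart of the inradius estimate of [1].

**Corollary 17.** Let $K\subseteq\mathbb S_n$ be a compact convex body with $C^1$ boundary and a supporting horoball at every boundary point. If $K$ has diameter $R\ge1$, its inradius is at least
$$\frac R{4n}-80\,n^4\sqrt R.$$

*Proof.* If a nonconstant scaled Busemann function $b$ of $\mathbb S_n$ is minimized over $K$ at $p$, then $-\operatorname{grad}b(p)$ is a positive multiple of the unique outer normal. Hence $(0,K)$ is supported in $\mathbb S_n$, and therefore in $\mathbb P_n$. Theorem 8 with $L=1$ gives
$$|d(X,K)-\phi(x)|\le\Delta:=40\,n^4\sqrt R,$$
with $x$ and $\phi$ as in Example 2. After rescaling $C$ and translating $\phi$, we may assume that $C\in\mathbb S_n$.

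Choose $X\in K$ with $\|x\|_2\ge R/2$. Then $\phi(x)\le\Delta$. Let $s_k(x)$ be the sum of the $k$ largest coordinates of $x$. It is concave in $k$, vanishes at $k=0$ and $k=n$, and has maximum $\|x\|_1/2\ge R/4$. Thus
$$s_k(x)\ge\min\{k,n-k\}\,\frac R{4n}.$$
It follows that $x$ majorizes every vector $y$ with sum zero and $\|y\|_2\le R/(4n)$, so $\phi(y)\le\Delta$ for all such $y$. Therefore $d(\cdot,K)\le2\Delta$ on the ball of radius $R/(4n)$ about $C$ in $\mathbb S_n$.

Suppose that $Y\in\mathbb S_n\setminus K$ and $d(C,Y)\le R/(4n)-2\Delta$. Extend the geodesic from the projection of $Y$ onto $K$ by a length $2\Delta$ beyond $Y$. The endpoint lies in that ball and has distance greater than $2\Delta$ from $K$, a contradiction. ∎

**Remark 1.** Smoothness cannot be dropped from Corollary 17 when $n\ge3$. The horoballs $\{X_{11}\le1\}$ and $\{(X^{-1})_{11}\le1\}$ meet in an unbounded set of block diagonal matrices. Intersecting it with large balls gives intersections of horoballs with arbitrarily large diameter and empty interior.

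## 6 Conclusions

The Busemann resolvent exists everywhere exactly for the limits of differentiable horospherically convex functions. These exhaust the horospherically convex functions only in Euclidean space, which is also the only setting in which Minty's theorem holds for Busemann monotone fields. In curvature at most $-1$ and on positive definite matrices, they are radial or spectral on bounded sublevel sets, up to an error of relative order $R^{-1/2}$.

The theorem constrains a single function and not a sum of such functions. The methods for sums in [4, 8] therefore reach problems that no single B-regular objective can model at large scales.

Several questions remain open. We have not optimized the factor $n^4$, and the estimate on $\mathbb P_n$ is informative only when $R$ exceeds a multiple of $n^8$. Lemma 14 uses the structure of $\mathbb P_n$, and we do not know whether rigidity holds on every symmetric space of noncompact type. We also do not know whether Busemann monotone fields with an everywhere defined resolvent are rigid when they are not subdifferentials.
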